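# A Dimension-Free Converse to Random Fourier Features for Asymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFFs) extend to asymmetric shift-invariant kernels through complex measures, at a cost governed by the total mass of the measure. For a positive definite kernel this mass is $k(0)$. Otherwise it can be exponential in the dimension or infinite, and other features might then be far more efficient. We prove that, for Gaussian data, their advantage is at most quasi-polynomial. Suppose that some $r$ features approximate a shift-invariant kernel, bounded by one, with root mean square error $\varepsilon$. Then a complex measure of total mass $(r/\delta)^{O(\log(r/\delta))}$ achieves error $\sqrt2\,\varepsilon+\delta$. The bound depends neither on the dimension nor on the covariance, and the kernel need not be symmetric, smooth or integrable. The constant $\sqrt2$ is optimal among dimension-free bounds. We also determine, up to a constant in the exponent, the dependence on the dimension needed to replace $\sqrt2$ by $1$. Finally, we show that polynomial total mass does not suffice, and that the theorem fails for arbitrary data distributions.

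## 1 Introduction

Kernel methods become scalable when the kernel is replaced by a short sum $\sum_{j\le r}f_j(x)g_j(y)$. The singular value decomposition and the Nyström method [1] adapt the features $f_j,g_j$ to the kernel and the data. Random Fourier features [2] use only sinusoids, with frequencies drawn from the measure in Bochner's theorem. They were extended to indefinite symmetric kernels through signed measures [3, 4]. He, He, Liu and Huang [5] extended them to asymmetric kernels through complex measures. Their method, AsK-RFFs, applies when
$$k(x-y)=\int e^{\mathrm i\omega\cdot(x-y)}\mu(\mathrm d\omega),$$
and their bound on the number of features grows with the square of the total mass $\|\mu\|$.

Moderate total mass is thus sufficient for scalability. Is it necessary? For positive definite (PD) kernels the question does not arise, since $\|\mu\|=k(0)$. For asymmetric kernels the size of $k$ does not control $\|\mu\|$. When the mass is huge, one would like to know whether the kernel is hard to approximate or sinusoids are the wrong features.

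A converse is classical on the whole group $\mathbb R^d$. A continuous kernel $k(x-y)$ that is an inner product of two bounded Hilbert space valued features is the Fourier transform of a finite measure [6]. Learning, however, requires accuracy only where the data lie. For Gaussian weights, the theory of Hankel forms on the Fock space [7] relates singular values to Fourier-type expansions in each fixed dimension. For PD kernels on a one-dimensional grid, Kapralov et al. [8] show that exponential sums compete with the best low-rank approximation. We know of no earlier converse for a data distribution whose cost is subexponential in $d$.

In this paper we prove a converse for Gaussian data that does not depend on $d$ at all. Put $L=\log(r/\delta)$, and let $\varepsilon$ be the error of the best $r$ features.

- Total mass $2^{O(L^2)}$ achieves error $\sqrt2\,\varepsilon+\delta$. No dimension-free bound holds with a constant smaller than $\sqrt2$.
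- Total mass $(2+d/L)^{O(L)}$ achieves error $\varepsilon+\delta$. This is optimal up to the constant in the exponent.

The same bounds hold for the number of random Fourier features. Consequently, a uniformly bounded family of shift-invariant kernels has feature maps of dimension-free size if and only if it has Fourier feature maps of dimension-free size.

The proof combines a dimension reduction with an inverse theorem for Gaussian correlations. The closest earlier statement of the latter kind is due to Bhangale, Khot, Liu and Minzer [9]. For bounded functions over finite alphabets, they show that a three-wise correlation $\eta$ forces correlation with a product function times a function of degree $\exp(\eta^{-O(1)})$. The correlation they obtain is doubly exponentially small. We need, and prove directly, a Gaussian statement with real frequencies, logarithmic degree and polynomial correlation. Three ingredients of its proof come from quantum information: the separability of two-copy tests [10], the behaviour of their outcome distribution under loss [11], and a smoothing operator [12, 13].

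Section 2 fixes notation and recalls three standard results. Section 3 states and proves the main theorem. Section 4 derives feature counts and gives three kernels that show the limits of the theorem. Section 5 concludes, and Appendix A proves the inverse theorem.

## 2 Preliminaries

Throughout, $C$ is an absolute constant that may change from line to line, and logarithms are in base two. Inner products are linear in the second argument. We write $z\cdot w=\sum_jz_jw_j$ without conjugation, and $\chi_\omega(x)=e^{\mathrm i\omega\cdot x}$ for $\omega\in\mathbb R^d$.

For a complex measure $\mu$, let $k_\mu=\int\chi_\omega\,\mu(\mathrm d\omega)$, and let the total mass $\|\mu\|$ be its total variation. The total mass of [5], which adds the masses of the four Jordan parts, lies between $\|\mu\|$ and $\sqrt2\|\mu\|$.

**Definition 1 (Approximation errors).** Let $x,y$ be independent with law $P$ on $\mathbb R^d$. For measurable $k:\mathbb R^d\to\mathbb C$, put $\|k\|_p=(\mathbb E|k(x-y)|^p)^{1/p}$ and
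$$\mathcal E_r(k)=\inf_{f_j,g_j\in L^2(P)}\Big\|k(x-y)-\sum_{j=1}^rf_j(x)g_j(y)\Big\|_2,\qquad \mathcal D_B(k)=\inf_{\|\mu\|\le B}\|k-k_\mu\|_2 .$$

The squared $L^2$ error is the expected squared error of an off-diagonal entry of the Gram matrix. For functions, $\|\cdot\|$ denotes the $L^2$ norm.

Suppose $P$ is Gaussian with mean $x_0$. Write $x=x_0+Ax'$ and $y=x_0-Ay'$, where $A$ is injective and $x',y'$ are independent standard Gaussian vectors. Put $\kappa(u)=k(\sqrt2Au)$. Then $k(x-y)=(V\kappa)(x',y')$, where
$$(V\kappa)(x,y)=\kappa\big((x+y)/\sqrt2\big).$$
Since $A^\top$ is onto, every frequency for $\kappa$ comes from a frequency for $k$. We may therefore work with $\kappa$ and the standard Gaussian measure $\gamma$, and we write $\mathcal E_r(\kappa)$ and $\mathcal D_B(\kappa)$. The map $V:L^2(\gamma)\to L^2(\gamma)\otimes L^2(\gamma)$ is an isometry.

Let $\|\kappa\|_4\le1$. The singular value decomposition gives a best rank-$r$ approximation $K_r$ of $V\kappa$ with
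$$K_r=\sum_{j=1}^rf_j\otimes g_j,\qquad \|K_r\|\le1,\qquad \|f_j\|\le1,\qquad \|g_j\|_4\le1. \tag{1}$$
The last bound holds because $g_j(y)=\mathbb E_x[\overline{f_j(x)}\,V\kappa(x,y)]$, so that $|g_j(y)|^2\le\mathbb E_x|V\kappa(x,y)|^2$.

Let $\mathcal F=\mathcal F_d$ be the Fock space of entire functions on $\mathbb C^d$ that are square integrable for $\mathrm d\lambda=\pi^{-d}e^{-|z|^2}\mathrm dz$. We have $\mathcal F_d\otimes\mathcal F_d=\mathcal F_{2d}$. The degree operator $N$ multiplies a homogeneous polynomial by its degree, so $(t^NF)(z)=F(tz)$.

**Theorem 1 (Fock space [14, 15]).**

1. The Bargmann transform $f\mapsto e^{-z\cdot z/2}\,\mathbb E[f(x)e^{z\cdot x}]$ is unitary from $L^2(\gamma)$ onto $\mathcal F$. It sends each monic Hermite polynomial to its leading monomial. It commutes with derivatives and real orthogonal changes of variables.
2. Every $F\in\mathcal F$ satisfies $|F(z)|\le e^{|z|^2/2}\|F\|$. If a matrix $A$ has operator norm at most one, then $F\mapsto F\circ A$ is a contraction between the corresponding Fock spaces, with adjoint $H\mapsto H\circ A^*$.
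3. For $\alpha\in\mathbb C^d$, the operator $W_\alpha F(z)=e^{\alpha\cdot z-|\alpha|^2/2}F(z-\bar\alpha)$ is unitary. Moreover $W_\alpha^*=W_{-\alpha}$, and $W_\alpha W_\beta$ equals $W_{\alpha+\beta}$ up to a phase.

We identify $L^2(\gamma)$ with $\mathcal F$, so that $N$ is also the Hermite degree. In the Fock picture,
$$VF(z,w)=F\big((z+w)/\sqrt2\big),\qquad V^*H(z)=H\big(z/\sqrt2,\,z/\sqrt2\big). \tag{2}$$
For real $a,b$, the operators $W_\alpha$ act on $L^2(\gamma)$ by
$$W_{\mathrm ib}f=\chi_bf,\qquad W_a^*f(x)=e^{-a\cdot x-|a|^2}f(x+2a). \tag{3}$$
Put $N_\alpha=W_\alpha NW_\alpha^*$. Then $\langle F,N_\alpha F\rangle=\sum_j\|(\partial_j-\alpha_j)F\|^2$. For $0<\theta<1$,
$$V^*(\theta^{N_\alpha}\otimes I)V=\Big(\frac{1+\theta}2\Big)^{N_{\sqrt2\alpha}}. \tag{4}$$
For $\alpha=0$ this follows from (2). The general case follows from $VW_{\sqrt2\alpha}=(W_\alpha\otimes W_\alpha)V$.

**Theorem 2 (Hypercontractivity [16, 15]).** For $0<\theta<1$ we have $\langle f,\theta^Nf\rangle\le\|f\|_{1+\theta}^2$. If $Nf=nf$, then $\|f\|_4\le3^{n/2}\|f\|$. The norms are those of $L^p(\gamma)$.

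**Theorem 3 (Powers–Størmer inequality [17]).** Positive trace class operators $\tau,\tau'$ satisfy $\|\tau'^{1/2}-\tau^{1/2}\|_{\mathrm{HS}}^2\le\operatorname{tr}|\tau'-\tau|$.

## 3 Methods

We first state the main theorem. We then prove its dimension-dependent part by duality, and finally remove the dimension.

**Theorem 4 (Complex measures compete with all feature maps).** Let $P$ be any Gaussian distribution on $\mathbb R^d$, and let $\|k\|_4\le1$. Let $r\ge1$, $0<\delta\le1/2$ and $L=\log(r/\delta)$. Then:

**(a)** $\mathcal D_B(k)\le\mathcal E_r(k)+\delta$ for $B=(2+d/L)^{CL}$.

**(b)** $\mathcal D_B(k)\le\sqrt2\,\mathcal E_r(k)+\delta$ for $B=2^{CL^2}$.

**Remark 1.** The hypothesis holds whenever $|k|\le1$. The approximating measure depends on $P$. In general it is not the Fourier transform of $k$, which need not be a measure.

The first tool says that a shift-invariant kernel can correlate with a product $f(x)g(y)$ only if it correlates with a modulated polynomial of low degree. Its proof is in Appendix A.

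**Proposition 5 (Inverse theorem).** There is an absolute constant $C_1\ge1$ with the following property. Let $0<\eta\le1/2$, and let $\phi,f,g\in L^2(\gamma)$ satisfy
$$\|\phi\|\le1,\qquad\|f\|\le1,\qquad\|g\|_4\le1,\qquad|\langle f\otimes g,V\phi\rangle|\ge\eta .$$
Then there are $\omega\in\mathbb R^d$ and a polynomial $p$ of degree at most $C_1\log(1/\eta)$ such that $\|p\|=1$ and $|\langle\chi_\omega p,\phi\rangle|\ge\eta^{C_1}$.

The dimension enters only when we remove the polynomial.

**Proposition 6 (Removing the polynomial).** Let $B\ge1$, $\|\phi\|\le1$ and $\sup_\omega|\langle\chi_\omega,\phi\rangle|\le1/B$. Let $n\geq1$. For every $\omega$ and every polynomial $p$ of degree at most $n$ with $\|p\|=1$,
$$|\langle\chi_\omega p,\phi\rangle|^2\le(n+1)\,e^{5n}(2+d/n)^n/B .$$

*Proof.* The hypotheses are invariant under modulation of $\phi$, so take $\omega=0$. Let $\Phi=\sum_m\Phi_m$ be the Bargmann transform of $\phi$, expanded in homogeneous polynomials. It suffices to bound $\sum_{m\le n}\|\Phi_m\|_{\mathcal F}^2$. Clearly $\|\Phi_0\|_{\mathcal F}^2\le1/B$.

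Fix $1\le m\le n$ and a real unit vector $\xi$. The entire function $H(t)=\mathbb E[\phi(x)e^{\mathrm it\,\xi\cdot x}]$ satisfies $|H|\le1/B$ on the real line, and $|H(t)|\le e^{(\operatorname{Im}t)^2}$ by Cauchy–Schwarz. The three lines theorem on the strips $0\le\pm\operatorname{Im}t\le2\sqrt m$ gives
$$|H(t)|\le B^{-1/2}e^{2m}\qquad\text{for }|\operatorname{Im}t|\le\sqrt m .$$
Since $\Phi(\mathrm it\xi)=e^{t^2/2}H(t)$, Cauchy's estimate on $|t|=\sqrt m$ yields $|\Phi_m(\xi)|^2\le e^{5m}m^{-m}/B$.

Now regard $\Phi_m$ as a polynomial on $\mathbb R^d$. Its Hermite component of degree $m$ has $L^2(\gamma)$ norm $\|\Phi_m\|_{\mathcal F}$. Using $\mathbb E|x|^{2m}\le(d+2m)^m$, we obtain
$$\|\Phi_m\|_{\mathcal F}^2\le\mathbb E|\Phi_m(x)|^2\le e^{5m}(2+d/m)^m/B .$$
The right side increases with $m$, and summing finishes the proof. ∎

*Proof of Theorem 4(a).* Let $\kappa_B$ be the point nearest to $\kappa$ in the $L^2(\gamma)$ closure of the convex set $\{k_\mu:\|\mu\|\le B\}$. We may assume $\kappa_B\ne\kappa$. Put $\phi=(\kappa-\kappa_B)/\|\kappa-\kappa_B\|$.

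The point $\kappa_B$ maximizes $\operatorname{Re}\langle\cdot,\phi\rangle$ over the set, and the set contains $c\chi_\omega$ whenever $|c|\le B$. Hence
$$\mathcal D_B(\kappa)+B\sup_\omega|\langle\chi_\omega,\phi\rangle|\le\operatorname{Re}\langle\kappa,\phi\rangle\le1. \tag{5}$$
In particular, Proposition 6 applies to $\phi$. Take $\eta=\delta/r=2^{-L}$ and $n=\lceil C_1L\rceil$. If the constant in $B=(2+d/L)^{CL}$ is large enough, then $|\langle\chi_\omega p,\phi\rangle|<\eta^{C_1}$ for all $\omega$ and all unit polynomials $p$ of degree at most $n$.

By Proposition 5, every term of (1) therefore satisfies $|\langle f_j\otimes g_j,V\phi\rangle|<\eta$. By (5),
$$\mathcal D_B(\kappa)\le|\langle V\kappa,V\phi\rangle|\le\|V\kappa-K_r\|+r\eta=\mathcal E_r(\kappa)+\delta .\qquad∎$$

For a subspace $U\subset\mathbb R^d$, let $\kappa_U$ be the conditional expectation of $\kappa(x)$ given the orthogonal projection of $x$ onto $U$. The next result finds a small $U$ such that the best $r$ features capture essentially at most half of the energy of $\kappa-\kappa_U$. This is the source of the constant $\sqrt2$.

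**Proposition 7 (Dimension reduction).** Let $\|\kappa\|_4\le1$, $r\ge1$ and $0<\epsilon\le1/2$. There is a subspace $U$ of dimension at most $(r/\epsilon)^C$ such that
$$\|\kappa-\kappa_U\|^2+2\,\mathcal E_r(\kappa_U)^2\le2\,\mathcal E_r(\kappa)^2+4\epsilon ,$$
where $\mathcal E_r(\kappa_U)$ is computed on $U$.

*Proof.* Let $N^U$ be the Hermite degree in the variables of $U^\perp$. Thus $\langle f,N^Uf\rangle=\sum_\xi\|\partial_\xi f\|^2$, where $\xi$ runs over an orthonormal basis of $U^\perp$. Put $\mathbf N^U=N^U\otimes I+I\otimes N^U$. The map $V$ intertwines the spectral projections of $N^U$ and $\mathbf N^U$. If $U\subset U'$, then $N^U$ and $N^{U'}$ commute and $N^{U'}\le N^U$.

*Step 1: bounding the degree outside a small subspace.* Put $h=V^*K_r$, $\eta=\epsilon/r$ and $n=\lceil C_1\log(1/\eta)\rceil$. Let $h^U$ be the component of $h$ on which $N^U>n$.

Suppose $\|h^U\|>\epsilon$, and let $\phi=h^U/\|h^U\|$. Then $\langle K_r,V\phi\rangle=\|h^U\|>\epsilon$. So Proposition 5 applies to one of the terms of (1) and provides $\omega$ and $p$. Let $U'=U+\mathbb R\omega$. The function $\chi_\omega p$ lies in the subspace where $N^{U'}\le n$, while $h^{U'}$ is the component of $h^U$ orthogonal to that subspace. Therefore
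$$\|h^U\|^2-\|h^{U'}\|^2\ge|\langle\chi_\omega p,h^U\rangle|^2\ge\epsilon^2\eta^{2C_1}.$$
Starting from the zero subspace, we reach a subspace $U_0$ with $\|h^{U_0}\|\le\epsilon$ and $\dim U_0\le\epsilon^{-2}\eta^{-2C_1}$.

Write $K_r=\Psi+\Psi'$, where $\Psi$ is the component on which $\mathbf N^{U_0}\le n$. Then $V^*\Psi'=h^{U_0}$, so $\|V^*\Psi'\|\le\epsilon$.

*Step 2: choosing $U$.* We construct $U_0\subset U_1\subset\cdots$. Given $U_t$, let $\mathcal B_t$ consist of the components of $f_1,\dots,f_r$ in the joint eigenspaces of $N^{U_0}$ and $N^{U_t}$ with both eigenvalues at most $n$. There are at most $r(n+1)^2$ of them. For $\psi,\psi'\in\mathcal B_t$, the map $\xi\mapsto\langle\partial_\xi\psi,\psi'\rangle$ is real linear from $U_t^\perp$ to $\mathbb C$. Let $U_{t+1}^\perp$ be the common kernel of these maps. Then
$$\dim U_{t+1}\le\dim U_t+2r^2(n+1)^4 .$$
The numbers $\langle\Psi,\mathbf N^{U_t}\Psi\rangle$ are nonincreasing and lie in $[0,n]$. Hence some $t\le n/\epsilon$ satisfies
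$$\langle\Psi,(\mathbf N^{U_t}-\mathbf N^{U_{t+1}})\Psi\rangle\le\epsilon. \tag{6}$$
Take $U=U_t$. Its dimension is at most $(r/\epsilon)^C$.

*Step 3: the factor one half.* For $1\le m\le n$, let $\Psi_m$ be the component of $\Psi$ on which $\mathbf N^U=m$. It is a finite sum of products whose first factors lie in $\mathcal B_t$. Write $\partial^x,\partial^y$ for derivatives in the first and second variables. By the definition of $U_{t+1}$,
$$\langle\partial_\xi^x\Psi_m,\partial_\xi^y\Psi_m\rangle=0\qquad\text{for }\xi\perp U_{t+1}. \tag{7}$$
Let $\xi$ run over an orthonormal basis of $U^\perp$ made of bases of $U_{t+1}\cap U^\perp$ and $U_{t+1}^\perp$.

In the coordinates $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$, the operator $VV^*$ projects onto functions of $u$. It commutes with the Hermite degree in the $U^\perp$ coordinates of $u$, and this degree equals $m$ on $VV^*\Psi_m$. Consequently,
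$$
\begin{aligned}
m\|V^*\Psi_m\|^2&\le\tfrac12\sum_\xi\|(\partial^x_\xi+\partial^y_\xi)\Psi_m\|^2\\
&=\tfrac m2\|\Psi_m\|^2+\operatorname{Re}\sum_\xi\langle\partial_\xi^x\Psi_m,\partial_\xi^y\Psi_m\rangle\\
&\le\tfrac m2\|\Psi_m\|^2+\tfrac12\langle\Psi_m,(\mathbf N^{U_t}-\mathbf N^{U_{t+1}})\Psi_m\rangle .
\end{aligned}
$$
The last line uses (7), and the inequality $|\langle a,b\rangle|\le(\|a\|^2+\|b\|^2)/2$ for the remaining $\xi$. Dividing by $m$, summing and using (6) gives
$$\sum_{m\ge1}\|V^*\Psi_m\|^2\le\tfrac12\sum_{m\ge1}\|\Psi_m\|^2+\epsilon/2 .$$

Write $K_r=K^0+K^+$, where $K^0$ is the component on which $\mathbf N^U=0$. Then $K^+$ is the sum of the $\Psi_m$ with $m\geq1$ and of the component of $\Psi'$ on which $\mathbf N^U\ge1$. These summands are orthogonal, and so are their images under $V^*$. The image of the last one has norm at most $\epsilon$. Since $\epsilon/2+\epsilon^2\le\epsilon$,
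$$\|V^*K^+\|^2\le\tfrac12\|K^+\|^2+\epsilon. \tag{8}$$

*Step 4: conclusion.* Put $a=\|\kappa-\kappa_U\|$ and $b=\|V^*K^+\|$. The function $K^0=\sum_j(f_j)_U\otimes(g_j)_U$ has rank at most $r$. By orthogonality and (8),
$$
\begin{aligned}
\mathcal E_r(\kappa)^2&=\|V\kappa_U-K^0\|^2+\|V(\kappa-\kappa_U)-K^+\|^2\\
&\ge\mathcal E_r(\kappa_U)^2+a^2-2ab+2b^2-2\epsilon\\
&\ge\mathcal E_r(\kappa_U)^2+a^2/2-2\epsilon .\qquad∎
\end{aligned}
$$

*Proof of Theorem 4(b).* Apply Proposition 7 with $\epsilon=\delta^2/16$, so that $\dim U\le2^{CL}$. Since $\|\kappa_U\|_4\le1$, part (a) applies to $\kappa_U$ on $U$, with $\delta/2$ in place of $\delta$. It requires total mass at most $(2+\dim U)^{C(L+1)}\le2^{CL^2}$. Sinusoids with frequencies in $U$ are orthogonal to $\kappa-\kappa_U$. Hence
$$
\begin{aligned}
\mathcal D_B(\kappa)&\le\big(\|\kappa-\kappa_U\|^2+(\mathcal E_r(\kappa_U)+\delta/2)^2\big)^{1/2}\\
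&\le\big(2\mathcal E_r(\kappa)^2+\delta^2/4\big)^{1/2}+\delta/2\le\sqrt2\,\mathcal E_r(\kappa)+\delta .\qquad∎
\end{aligned}
$$

**Corollary 8 (Characterization of scalable kernels).** Consider any family of kernels with $\|k\|_4\le1$, each with its own dimension and Gaussian data distribution. Then
$$\lim_{r\to\infty}\sup_k\mathcal E_r(k)=0\quad\Longleftrightarrow\quad\lim_{B\to\infty}\sup_k\mathcal D_B(k)=0 .$$
Moreover, suppose such a kernel has unbiased random features $k(x-y)=\mathbb E_\zeta[f_\zeta(x)g_\zeta(y)]$ with $\mathbb E_\zeta\|f_\zeta\|^2\|g_\zeta\|^2\le\Gamma^2$, where $\Gamma\ge1$. Then for $0<\varepsilon\le1/2$ we have $\mathcal D_B(k)\le\varepsilon$ with $B=2^{C\log^2(\Gamma/\varepsilon)}$.

*Proof.* Averaging $r$ independent samples gives $\mathcal E_r(k)\le\Gamma/\sqrt r$. The second claim follows from Theorem 4(b) with $r=\lceil8\Gamma^2/\varepsilon^2\rceil$ and $\delta=\varepsilon/2$. Sampling frequencies from $|\mu|/\|\mu\|$ similarly gives $\mathcal E_r(k)\le\mathcal D_B(k)+B/\sqrt r$. Together with Theorem 4(b), this proves the equivalence. ∎

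## 4 Computational Aspects

Bounds on the total mass translate into feature counts. Let $k$ be real, write $\mathrm d\mu=e^{\mathrm i\vartheta}\mathrm d|\mu|$, and draw $\omega_1,\dots,\omega_M$ independently from $|\mu|/\|\mu\|$. Put
$$s_M(x-y)=\frac{\|\mu\|}M\sum_{j=1}^M\cos\big(\omega_j\cdot(x-y)+\vartheta(\omega_j)\big).$$
This is the inner product of two real feature vectors of length $2M$.

**Corollary 9 (Number of random Fourier features).** In Theorem 4, let $k$ be real. There is a measure $\mu$ such that
$$\big(\mathbb E\|k-s_M\|_2^2\big)^{1/2}\le\sqrt2\,\mathcal E_r(k)+\delta\qquad\text{for }M\ge2^{CL^2}.$$
There is also a measure for which the bound $\mathcal E_r(k)+\delta$ holds when $M\ge(2+d/L)^{CL}$.

*Proof.* The estimator has mean $\operatorname{Re}k_\mu$ and pointwise variance at most $\|\mu\|^2/M$. Thus $\mathbb E\|k-s_M\|_2^2\le\|k-k_\mu\|_2^2+\|\mu\|^2/M$. Apply Theorem 4 with $\delta/3$, choose $\mu$ within $\delta/3$ of the infimum, and take $M\ge9B^2/\delta^2$. ∎

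The following three kernels show the limits of these bounds. For the first two, the data are standard Gaussian and we specify $\kappa(u)=k(\sqrt2u)$.

- **Block-quadratic kernels.** Let $d=m\ell$ and $u=(u_1,\dots,u_m)$ with $u_j\in\mathbb R^\ell$. Put
$$\kappa_1(u)=\prod_{j=1}^mq(u_j),\qquad q(u_j)=\frac{|u_j|^2-\ell}{\sqrt{2\ell}} .$$
- **Determinant kernels.** Let $d=n^2$ with $n$ odd, view $u$ as a square matrix, and put $\kappa_2(u)=\det(u)/\sqrt{n!}$.
- **Hub kernels.** Let $d=2m+1$ and put
$$k_3(\Delta)=\sin(\pi\Delta_0/2)\cos\Big(\pi\sum_{j=1}^m\Delta_{2j-1}\Delta_{2j}\Big).$$
Here $P$ puts mass $1/2$ at the origin and spreads the rest uniformly over $\{1\}\times\{0,1\}^{2m}$.

The last two kernels are skew-symmetric. We have $\|\kappa_1\|=\|\kappa_2\|=1$. By Theorem 2, the kernels $3^{-m}\kappa_1$ and $3^{-n/2}\kappa_2$ satisfy the hypothesis of Theorem 4.

**Proposition 10 (Lower bounds).**

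1. *The constant $\sqrt2$ is optimal.* For every $c<\sqrt2$ there is $\delta>0$ such that no total mass independent of $d$ guarantees error $c\,\mathcal E_2+\delta$. Neither does any number of frequencies independent of $d$, even with arbitrary weights.
2. *Theorem 4(a) is optimal up to $C$.* Let $\ell\ge256$, $r=2^m$ and $\delta=6^{-m}/4$. For $3^{-m}\kappa_1$, error $\mathcal E_r+\delta$ requires total mass at least $(2+d/L)^{L/48}$, and at least that many frequencies.
3. *Polynomial total mass does not suffice.* Let $r=4^n$ and $\delta=3^{-n/2}/2$. For $3^{-n/2}\kappa_2$ we have $\mathcal E_r=0$, but error $\delta$ requires total mass at least $\sqrt{n!}/2=2^{\Omega(L\log L)}$.
4. *An assumption on the data is needed.* We have $|k_3|\le1$ and $\mathcal E_2(k_3)=0$, but $\mathcal D_B(k_3)\ge\frac12(1-2^{-m/2}B)$.

*Proof.* In any $L^2$ space, if $\|\kappa\|=1$ and $|\langle\chi_\omega,\kappa\rangle|\le\sigma$ for all $\omega$, then pairing with $\kappa$ gives
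$$\|\kappa-k_\mu\|\ge1-\sigma\|\mu\|. \tag{9}$$

*Parts 1 and 2.* We have $Vq=\frac12q(x)+\frac12q(y)+x\cdot y/\sqrt{2\ell}$. The three terms are orthogonal, with squared norms $\frac14,\frac14,\frac12$. Keeping the first two in every block gives
$$\mathcal E_{2^m}(\kappa_1)^2\le1-2^{-m}. \tag{10}$$
Also $|\langle\chi_\omega,q\rangle|=|\omega|^2e^{-|\omega|^2/2}/\sqrt{2\ell}\le\ell^{-1/2}$. So (9) holds for $\kappa_1$ with $\sigma=\ell^{-m/2}$.

To count frequencies, project onto the functions of Hermite degree two in every block. In one block, identify $2^{-1/2}(u^\top Au-\operatorname{tr}A)$ with the symmetric matrix $A$. This is an isometry for the Frobenius norm. Taking tensor products, $\kappa_1$ becomes $\ell^{-m/2}$ times the identity matrix of size $\ell^m$, while each $\chi_\omega$ becomes a matrix of rank at most one. Hence
$$\Big\|\kappa_1-\sum_{j\le M}c_j\chi_{\omega_j}\Big\|^2\ge1-M\ell^{-m}. \tag{11}$$

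For $m=1$, (10) gives $\mathcal E_2(\kappa_1)\le1/\sqrt2$, while the bounds (9) and (11) tend to $1$ as $\ell\to\infty$. Applied to $\kappa_1/3$, this proves part 1 for any $\delta<(1-c/\sqrt2)/3$.

In part 2, (10) shows that the required error for $\kappa_1$ is at most $1-2^{-m-2}$. By (9) and (11), both the mass and the number of frequencies are at least
$$2^{-m-2}\ell^{m/2}\ge(\ell/64)^{m/2}\ge\ell^{m/8}.$$
It remains to note that $3m\le L\le6m$ and $2+d/L\le\ell$.

*Part 3.* The expansion of $\det(X+Y)$ into products of complementary minors has $\binom{2n}n\le4^n$ terms, so $\mathcal E_r=0$. If the matrix $\omega$ has singular values $t_j$, multilinearity gives
$$|\langle\chi_\omega,\det\rangle|=|\det\omega|\,e^{-|\omega|^2/2}=\prod_jt_je^{-t_j^2/2}\le1 .$$
Apply (9) to $\kappa_2$ with $\sigma=1/\sqrt{n!}$, and note that $L=\Theta(n)$.

*Part 4.* On the support of $P\otimes P$, we have $k_3(x-y)=k_3(x)1_{y=0}-1_{x=0}k_3(y)$, which has rank two. The event $\{x\ne0,\ y=0\}$ has probability $1/4$, and on it $|k_3|=1$. For $|\zeta|=|\zeta'|=1$,
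$$\frac14\Big|\sum_{a,b\in\{0,1\}}(-1)^{ab}\zeta^a\zeta'^b\Big|\le\frac{|1+\zeta'|+|1-\zeta'|}4\le2^{-1/2}.$$
So (9) holds conditionally on this event with $\sigma=2^{-m/2}$. ∎

## 5 Conclusion

For Gaussian data, closeness to the Fourier transform of a complex measure of moderate total mass is necessary as well as sufficient for a shift-invariant kernel to have a small feature map. The comparison holds uniformly in the dimension, with optimal error constant $\sqrt2$.

Three questions remain open. The optimal exponent in Theorem 4(b) lies between the orders $L\log L$ and $L^2$. Our proof shows that a good measure exists, but does not give an efficient way to find it. Finally, Proposition 10 excludes arbitrary data distributions, but leaves open intermediate classes such as the log-concave ones.

## Appendix A. Proof of Proposition 5

The quantity $\langle F,\theta^{N_\alpha}F\rangle$ measures how much of $F$ has the form $e^{\alpha\cdot z}$ times a polynomial of low degree. We first find one complex centre $\alpha$ that works for two functions. We then use the $L^4$ bound to pass to a real frequency. Below, $[\psi]$ denotes the positive operator $\psi\langle\psi,\cdot\rangle$, and $\preceq$ is the order of positive operators.

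**Lemma 11 (Common centre).** Let $F,G\in\mathcal F$ be unit vectors with $\|V^*(F\otimes G)\|^2\ge2^{-s}$, where $s\ge1$. Then some $\alpha\in\mathbb C^d$ satisfies
$$\langle F,(9/10)^{N_\alpha}F\rangle\ge2^{-Cs}\qquad\text{and}\qquad\langle G,(9/10)^{N_\alpha}G\rangle\ge2^{-Cs}.$$

*Proof.* On $\mathcal F\otimes\mathcal F$ use the coordinates $u=(z+w)/\sqrt2$ and $v=(z-w)/\sqrt2$. Let $N_-$ be the degree in $v$, with eigenprojections $\Pi_m$. Put $p_m=\|\Pi_m(F\otimes G)\|^2$. Then $\sum_mp_m=1$. Since $\Pi_0=VV^*$, we also have $p_0\ge2^{-s}$.

*Step 1: a mixture of localized products.* For $\beta\in\mathbb C^d$, put
$$F_\beta(z)=F\big((z+\beta)/\sqrt2\big),\qquad\rho_F=\int[F_\beta]\,\mathrm d\lambda(\beta),$$
and define $G_\beta,\rho_G$ in the same way. Each $F_\beta$ is nonzero. Since $|F_\beta(z)|\le e^{|z+\beta|^2/4}$, it belongs to $\mathcal F$ together with all its derivatives. For bounded $X$ we have $\operatorname{tr}(\rho_FX)=\langle VF,(X\otimes I)VF\rangle$. Thus $\operatorname{tr}\rho_F=1$, and by (4),
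$$\operatorname{tr}\big(\rho_F(4/5)^{N_\alpha}\big)=\langle F,(9/10)^{N_{\sqrt2\alpha}}F\rangle. \tag{12}$$

Let $X_\beta=F_{\beta/\sqrt2}\otimes G_{\beta/\sqrt2}$. We claim that
$$\int[X_\beta]\,\mathrm d\lambda(\beta)\preceq\rho_F\otimes\rho_G,\qquad\int\|\Pi_mX_\beta\|^2\,\mathrm d\lambda(\beta)=2^{-m}p_m. \tag{13}$$

For the first claim, fix $\Phi\in\mathcal F\otimes\mathcal F$. The entire function $H(\beta,\beta')=\langle\Phi,F_\beta\otimes G_{\beta'}\rangle$ has squared Fock norm $\langle\Phi,(\rho_F\otimes\rho_G)\Phi\rangle$. By (2), $V^*H(\beta)=\langle\Phi,X_\beta\rangle$. So the claim is the inequality $\|V^*H\|\le\|H\|$.

For the second claim, write $F(z)G(w)=J(u,v)$. Then $X_\beta=J\big((u+\beta)/\sqrt2,\,v/\sqrt2\big)$. The dilation multiplies the component of degree $m$ in $v$ by $2^{-m/2}$. Moreover $(u+\beta)/\sqrt2$ has law $\lambda$ when $u$ and $\beta$ are independent with law $\lambda$. This proves (13).

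Put $Z=\sum_m2^{-m}p_m\ge2^{-s}$, and define the probability measure $\mathrm d\nu=Z^{-1}\|X_\beta\|^2\mathrm d\lambda$. Let $f_\beta,g_\beta$ be the two factors of $X_\beta$, normalized to unit length. By (13), $\mathbb E_\nu\|\Pi_m(f_\beta\otimes g_\beta)\|^2=2^{-m}p_m/Z$. Under this distribution on $m$, the mean of $2^m$ is $1/Z\le2^s$. By Jensen's inequality, the mean of $m$ is at most $s$.

Define $\alpha_\beta=(\langle g_\beta,\partial_jg_\beta\rangle)_{j\le d}$. Dropping the index $\beta$, we have
$$
\begin{aligned}
2\langle f\otimes g,N_-(f\otimes g)\rangle&=\sum_j\|(\partial_j-\alpha_j)f\otimes g-f\otimes(\partial_j-\alpha_j)g\|^2\\
&=\langle f,N_\alpha f\rangle+\langle g,N_\alpha g\rangle ,
\end{aligned}
$$
because $(\partial_j-\alpha_j)g$ is orthogonal to $g$. We have obtained
$$
\begin{gathered}
\mathbb E_\nu[f\otimes g]\preceq2^s\rho_F\otimes\rho_G,\qquad\mathbb E_\nu\langle f\otimes g,N_-(f\otimes g)\rangle\le s,\\
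\mathbb E_\nu\big(\langle f,N_\alpha f\rangle+\langle g,N_\alpha g\rangle\big)\le2s .
\end{gathered}
\tag{14}
$$
The rest of the proof uses only (14), which is symmetric in the two factors.

*Step 2: decoupling the factors.* Let $S$ be a measurable set with $\nu(S)\ge1/2$, and let $\mathbb E_S$ denote expectation under $\nu$ conditioned on $S$. The bounds (14) hold for $\mathbb E_S$ with an extra factor of two.

Put $n=\lceil256s\rceil$ and $\Pi=\sum_{m\le n}\Pi_m$. Let $h_\beta$ be the component of $g_\beta$ on which $N_{\alpha_\beta}\le n$. Markov's inequality gives
$$\mathbb E_S\|g-h\|^2\le\tfrac1{64},\qquad\mathbb E_S\|(I-\Pi)(f\otimes g)\|^2\le\tfrac1{64}.$$

We use a smoothing operator of the kind introduced in [12] and applied to max-information in [13]. Put $\tau=\mathbb E_S[h]$ and $\tau'=\tau+\rho_G/64$. Since $\tau\preceq\tau'$, there is a contraction $T$ with $T\tau'^{1/2}=\tau^{1/2}$. Then $T\tau'T^*=\tau$, so $T\rho_GT^*\preceq64\tau$. By Theorem 3,
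$$\mathbb E_S\|h-Th\|^2\le\|(I-T)\tau'^{1/2}\|_{\mathrm{HS}}^2=\|\tau'^{1/2}-\tau^{1/2}\|_{\mathrm{HS}}^2\le\tfrac1{64}.$$

Now $g-Tg=(g-h)+(h-Th)+T(h-g)$ has root mean square norm at most $3/8$. Hence $\Pi(f\otimes Tg)$ has root mean square norm at least $1-\frac18-\frac38=\frac12$. By the first bound in (14),
$$
\begin{aligned}
\tfrac14\le\mathbb E_S\|\Pi(f\otimes Tg)\|^2&\le2^{s+1}\operatorname{tr}\big(\Pi(\rho_F\otimes T\rho_GT^*)\big)\\
&\le2^{s+7}\,\mathbb E_S\operatorname{tr}\big(\Pi(\rho_F\otimes[h])\big).
\end{aligned}
$$
So some $\beta\in S$ satisfies
$$\operatorname{tr}\big(\Pi(\rho_F\otimes[h_\beta])\big)\ge2^{-s-9}. \tag{15}$$

*Step 3: transferring the centre.* Suppose $\|h\|\le1$ and $h$ lies in the subspace where $N_\alpha\le n$. We claim that for all $\psi\in\mathcal F$,
$$\|\Pi(\psi\otimes h)\|^2\le12^n\langle\psi,(4/5)^{N_\alpha}\psi\rangle. \tag{16}$$
The operator $W_\alpha\otimes W_\alpha$ acts only on the variable $u$, so it commutes with $\Pi$. We may therefore take $\alpha=0$.

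The operator $3^{-N_-/2}$ is composition with $R\otimes I_d$, where $R$ is the symmetric $2\times2$ matrix with eigenvalue $1$ on $(1,1)$ and $3^{-1/2}$ on $(1,-1)$. Each row of $R$ has squared norm $2/3$. Put
$$\Lambda=\operatorname{diag}(\sqrt5/2,\,1/2),\qquad\psi'=(4/5)^{N/2}\psi,\qquad h'=2^Nh .$$
Then $3^{-N_-/2}(\psi\otimes h)=(\psi'\otimes h')\circ(\Lambda R\otimes I_d)$. The squared Frobenius norm of $\Lambda R$ is $(\frac54+\frac14)\cdot\frac23=1$, so $\Lambda R\otimes I_d$ has operator norm at most one. By Theorem 1,
$$\|\Pi(\psi\otimes h)\|^2\le3^n\|3^{-N_-/2}(\psi\otimes h)\|^2\le3^n\|\psi'\|^2\|h'\|^2\le12^n\|\psi'\|^2 .$$
This proves (16).

Apply (16) to the eigenvectors of $\rho_F$ and use (15). Every set $S$ with $\nu(S)\ge1/2$ contains a point $\beta$ with
$$\operatorname{tr}\big(\rho_F(4/5)^{N_{\alpha_\beta}}\big)\ge2^{-s-9}\,12^{-n}.$$
So the set where this inequality fails has measure less than $1/2$. By symmetry, the same is true with $\rho_G$ in place of $\rho_F$. Choose $\beta$ outside both exceptional sets. By (12), the centre $\sqrt2\alpha_\beta$ proves the lemma. ∎

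*Proof of Proposition 5.* Let $h(x)=\mathbb E_y[\overline{g(y)}\,V\phi(x,y)]$, so that $\langle\psi,h\rangle=\langle\psi\otimes g,V\phi\rangle$ for all $\psi$. Taking $\psi=f$ shows that $\eta\le\|h\|\le\|g\|\le1$. Taking $\psi=h$ shows that $\|h\|^2\le\|V^*(h\otimes g)\|$.

Lemma 11 therefore applies to $h/\|h\|$ and $g/\|g\|$ with $s=2\log(1/\eta)$. It gives $\alpha=a+\mathrm ib$, with $a,b\in\mathbb R^d$, such that
$$\langle h,(9/10)^{N_\alpha}h\rangle\ge\eta^C,\qquad\langle g,(9/10)^{N_\alpha}g\rangle\ge\eta^C. \tag{17}$$

We first bound $a$. Let $q=19/10$. By (3), a change of variables and Cauchy–Schwarz,
$$\|W_\alpha^*g\|_q^q=\mathbb E\big[|g(x)|^q\,e^{(a\cdot x-|a|^2)/10}\big]\le\|g\|_{2q}^q\,e^{-9|a|^2/100}\le e^{-9|a|^2/100}.$$
By Theorem 2, $\langle g,(9/10)^{N_\alpha}g\rangle\le\|W_\alpha^*g\|_q^2$. Together with (17), this gives
$$|a|^2\le C\log(1/\eta). \tag{18}$$

Next we pass from $h$ to $\phi$. The vector $(9/10)^{N_\alpha/2}h$ is the partial inner product of $((9/10)^{N_\alpha/2}\otimes I)V\phi$ with $g$. Since $\|g\|\le1$, (17) and (4) give
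$$\langle\phi,(19/20)^{N_{\sqrt2\alpha}}\phi\rangle\ge\eta^C. \tag{19}$$

Finally we remove the real part of the centre. We claim that for $c\in\mathbb R^d$,
$$(19/20)^{N_c}\preceq2e^{|c|^2}(38/39)^N. \tag{20}$$
In dimension one, for $t>0$,
$$\langle F,(1+t)^{-N_c}F\rangle=(1+t)\int|F(z)|^2e^{-t|z-c|^2}\,\mathrm d\lambda(z).$$
For $c=0$ this is checked on monomials, and the general case follows by applying $W_c$. Take $t=1/19$, use $|z-c|^2\ge|z|^2/2-|c|^2$, and apply the formula again with centre $0$ and $t=1/38$. This proves (20) in dimension one. In dimension $d$, rotate $c$ onto the first axis and tensor with $(19/20)^N\preceq(38/39)^N$ in the remaining variables.

Conjugate (20) by $W_{\mathrm i\omega}$, with $c=\sqrt2a$ and $\omega=\sqrt2b$. By (3), (18) and (19), the function $\phi'=\chi_{-\omega}\phi$ satisfies
$$\langle\phi',(38/39)^N\phi'\rangle\ge\eta^{C_2}$$
for an absolute constant $C_2$. Choose an integer $n\le C\log(1/\eta)$ with $(38/39)^n\le\eta^{C_2}/2$. The projection of $\phi'$ onto polynomials of degree at most $n$ then has squared norm at least $\eta^{C_2}/2$. Its normalization is the required polynomial $p$. ∎

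## References

[1] C. K. I. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems* 13, 2001.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems* 20, 2007.

[3] F. Liu, X. Huang, Y. Chen, J. A. K. Suykens. Fast learning in reproducing kernel Kreĭn spaces via signed measures. *AISTATS*, 2021.

[4] X. Wang, N. Langrené, W. Chen. Signed random Fourier features for fast density estimation with indefinite kernels. arXiv:2608.29265, 2026.

[5] M. He, F. He, F. Liu, X. Huang. Random Fourier features for asymmetric kernels. arXiv:2209.08461, 2022.

[6] M. Bożejko, G. Fendler. Herz–Schur multipliers and completely bounded multipliers of the Fourier algebra of a locally compact group. *Boll. Un. Mat. Ital. A* (6) 3, 1984.

[7] S. Janson, J. Peetre, R. Rochberg. Hankel forms and the Fock space. *Rev. Mat. Iberoamericana* 3, 1987.

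[8] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. *SODA*, 2023.

[9] A. Bhangale, S. Khot, Y. P. Liu, D. Minzer. On approximability of satisfiable k-CSPs: VI. arXiv:2411.15133, 2024.

[10] A. W. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60, 2013.

[11] N. Lupu-Gladstein, A. Hertz, K. Heshami, A. Z. Goldberg. Entanglement, loss, and quantumness: When balanced beam splitters are best. arXiv:2411.03423, 2024.

[12] N. Datta, R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory* 55, 2009.

[13] N. Ciganović, N. J. Beaudry, R. Renner. Smooth max-information as one-shot generalization for mutual information. *IEEE Trans. Inf. Theory* 60, 2014.

[14] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 1961.

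[15] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[17] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
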